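\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{pifont,xspace}
\usepackage[margin=1in]{geometry}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{distortion}}
\newcommand{\adagio}{\textsc{Adagio}\xspace}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{One Sign at a Time:\\ A Simpler Analysis of Data-aware Near-Isometric Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projection fitted to a dataset can preserve most distances well and still shrink a few of them badly. B{\l}asiok and Tsourakakis showed that, for $n$ points, appending $O(\eps^{-2}\log n)$ random coordinates reduces the distortion of any orthogonal projection from $\delta$ to $\eps\delta$. Their proof quotes the Johnson--Lindenstrauss lemma for random sign matrices, which contains all of the probabilistic work.

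We give a complete proof, in less than a page, that does not quote this lemma. Its core is an induction that averages out one random sign at a time and controls expansion and contraction together. The only tools are the inequality $\cosh t\le e^{t^2/2}$, Markov's inequality and a union bound. The proof applies to the original algorithm, has small explicit constants, and reduces the distortion of each individual pair by the factor $\eps$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Principal component analysis (PCA) and random projections have complementary strengths. The first adapts to the shape of a dataset, but may collapse individual distances. The second protects every distance \cite{JL}, but takes no advantage of the shape. To measure how well a matrix $A$ preserves a finite set $T\subset\R^d$, we write, for distinct $x,y\in T$,
\[
\dist_A(x,y)=\left|\frac{\|Ax-Ay\|}{\|x-y\|}-1\right|,
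\]
where all norms are Euclidean. The \emph{distortion} of $A$ is the largest of these numbers.

The \adagio algorithm of B{\l}asiok and Tsourakakis \cite{BT} keeps the coordinates given by an orthogonal projection, such as PCA, and compresses the residual with a matrix of random signs. Their main result \cite[Theorem 2]{BT} says that if the projection has distortion $\delta$, then $O(\eps^{-2}\log|T|)$ extra coordinates bring the distortion down to $\eps\delta$ with probability $0.99$.

That proof has two parts of very different sizes. The small part is a reduction, by Pythagoras' theorem, to the Johnson--Lindenstrauss (JL) lemma for sign matrices. The large part is the lemma itself, which is quoted from Achlioptas \cite{Ach}. A simpler proof must therefore simplify the concentration argument. Even the recent short treatment in \cite{GP} passes through Gaussian integrals for the upper tail, and then starts again with a fourth moment for the lower tail.

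\spara{Contributions.}
\begin{itemize}
\item We prove the theorem of \cite{BT} from first principles, for the same random matrix and every $0<\eps<1$. One short induction (Lemma~\ref{lem:sign}) replaces both tail arguments. Every expectation in the proof is a finite average over coin flips.
\item Nothing is lost in the conclusion. With $\lceil16\eps^{-2}\ln(10|T|)\rceil$ extra coordinates, the distortion of every pair drops by the factor $\eps$ with probability at least $0.99$. The JL lemma for sign matrices is a special case.
\end{itemize}

\spara{Roadmap.} We discuss earlier proofs in Section~\ref{sec:related}. The whole argument is in Section~\ref{sec:proof}. We compare its ingredients with those of other proofs in Section~\ref{sec:compare} and close in Section~\ref{sec:concl}.

\section{Related Work}
\label{sec:related}

\spara{Data-aware embeddings.} Hegde, Sankaranarayanan, Yin and Baraniuk \cite{NuMax} compute near-isometries by convex optimization, and \adagio was proposed as a faster alternative with a worst-case guarantee. The algorithm below is that of \cite{BT}. So is the observation that only the residual contributes to the error, which we use unchanged.

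\spara{Random projections.} Indyk and Motwani \cite{IM} and Dasgupta and Gupta \cite{DG} gave elementary proofs of the JL lemma through Gaussian calculations; see also \cite[Chapter 2]{Wai}. Achlioptas \cite{Ach} handled signs by comparing moments with the Gaussian case, and Matou\v{s}ek \cite{Mat} treated sub-Gaussian entries. The simplest proof for signs that we know is the one presented by Garivier and Pilliat \cite[Section 2]{GP}. One can also deduce the lemma from the more general Hanson--Wright inequality, whose elementary proofs \cite{RV,Zie} again use Gaussian variables. We keep the usual outer scheme: bound an exponential moment, apply Markov's inequality, and take a union bound.

\spara{Step-by-step arguments.} Two earlier ideas are close to our induction. Li \cite{Li} proves a sequential version of the JL lemma by revealing one column at a time. He uses the fact that the error changes only by a cross term, and controls that term with a stopping time. Harvey, Liaw, Plan and Randhawa \cite[Theorem 4.1]{HLPR} bound the upper tail of a process arising in stochastic gradient descent by a recursion on its moment generating function, in which the parameter changes from step to step; see also \cite{LNNEN}. We apply a recursion of this kind to the centered square of a sum of signs, where it works for positive and negative parameters alike.

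The inequality in Lemma~\ref{lem:sign} is not new. It is the textbook bound for a squared Gaussian \cite{Wai}, and for signs it follows from the estimates in \cite{Ach,GP}. Our contribution is its direct proof, which we have not seen elsewhere.

\section{Proposed Proof}
\label{sec:proof}

Algorithm~\ref{alg} is \adagio with an explicit number of random rows. It uses $kd$ fair coins and $O(kd(s+1))$ arithmetic operations.

\begin{algorithm}[ht]
\caption{\adagio \cite{BT}}
\label{alg}
\begin{algorithmic}
\REQUIRE A set $T\subset\R^d$ of $n\ge2$ points, $P\in\R^{s\times d}$ with $PP^\top=I$, and $\eps,\gamma\in(0,1)$
\STATE $k\leftarrow\lceil 8\eps^{-2}\ln(n^2/\gamma)\rceil$
\STATE Draw independent uniform signs $\sigma_{ij}\in\{-1,1\}$ and put $S\leftarrow k^{-1/2}(\sigma_{ij})\in\R^{k\times d}$
\STATE Output the matrix $\Pi\in\R^{(s+k)\times d}$ of the map $w\mapsto\big(Pw,\;S(w-P^\top Pw)\big)$
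\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
With probability at least $1-\gamma$, the output of Algorithm~\ref{alg} satisfies
\[
\dist_\Pi(x,y)\le\eps\cdot\dist_P(x,y)\qquad\text{for all distinct }x,y\in T.
\]
In particular, if $P$ has distortion $\delta$ and $\gamma=0.01$, then $\Pi$ has $s+O(\eps^{-2}\log n)$ rows and, with probability at least $0.99$, distortion at most $\eps\delta$.
\end{theorem}

The last sentence is Theorem 2 of \cite{BT}.

\spara{Removing one sign.} We use the inequality $\cosh t\le e^{t^2/2}$, which holds term by term in the power series because $(2m)!\ge2^m m!$. Averaging out one sign of a squared sum produces a hyperbolic cosine. The inequality turns it back into the exponential of a square, so we face the same problem with one sign fewer.

\begin{lemma}
\label{lem:sign}
Let $u\in\R^d$, $V=\|u\|^2$ and $X=\sum_{j=1}^d u_j\sigma_j$, where the $\sigma_j$ are independent uniform signs. For every real $\lambda$ with $|\lambda|V\le1/4$,
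\[
\E\,e^{\lambda(X^2-V)}\le e^{2\lambda^2V^2}.
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ both sides equal $1$. For $d\ge1$, put $a=u_d$ and write $X=Y+a\sigma_d$ and $V=W+a^2$, so that $X^2-V=Y^2-W+2aY\sigma_d$. Let $\mu=\lambda+2\lambda^2a^2$. Averaging over $\sigma_d$ gives
\begin{equation}
\label{eq:step}
\begin{aligned}
\E\,e^{\lambda(X^2-V)}
&=\E\big[e^{\lambda(Y^2-W)}\cosh(2\lambda aY)\big]\\
&\le\E\,e^{\lambda(Y^2-W)+2\lambda^2a^2Y^2}
=e^{2\lambda^2a^2W}\,\E\,e^{\mu(Y^2-W)}.
\end{aligned}
\end{equation}
Since $|\lambda|W\le1/4$, we have $|\mu|W\le|\lambda|(W+a^2/2)\le|\lambda|V\le1/4$. The induction hypothesis therefore applies to $Y$ and $\mu$, and bounds \eqref{eq:step} by
\[
\exp\Big(2\lambda^2\big[a^2W+(W+a^2/2)^2\big]\Big)
\le\exp\big(2\lambda^2(W+a^2)^2\big).\qedhere
\]
\end{proof}

\spara{From one row to all distances.} It remains to multiply this bound over the rows of $S$.

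\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix distinct $x,y\in T$. Put $v=(x-y)/\|x-y\|$, $u=v-P^\top Pv$ and $V=\|u\|^2$. By Pythagoras' theorem $\|Pv\|^2=1-V$, and so
\[
Z:=\|\Pi v\|^2-1=\|Su\|^2-V=\frac1k\sum_{i=1}^k(X_i^2-V),
\qquad\text{where } X_i=\sum_{j=1}^d u_j\sigma_{ij}.
\]
If $V=0$, then $Z=0$. Otherwise let $\lambda=\eps/(4V)$. The $X_i$ are independent, so Markov's inequality and Lemma~\ref{lem:sign} give, for either choice of sign,
\begin{equation}
\label{eq:tail}
\Pr[\pm Z>\eps V]\le e^{-k\lambda\eps V}\,\E\,e^{\pm k\lambda Z}
\le e^{-k\lambda\eps V+2k\lambda^2V^2}=e^{-k\eps^2/8}\le\frac{\gamma}{n^2}.
\end{equation}
There are two signs and $\binom n2$ pairs. Hence, with probability at least $1-\gamma$, every pair satisfies $|Z|\le\eps V$.

Assume this event, and let $\eta=\dist_P(x,y)=1-\|Pv\|\in[0,1]$. Then $V=2\eta-\eta^2$, so $|Z|\le2\eps\eta-\eps^2\eta^2$, and therefore
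\[
(1-\eps\eta)^2\le1+Z=\|\Pi v\|^2\le(1+\eps\eta)^2 .
\]
Taking square roots gives $\dist_\Pi(x,y)\le\eps\eta$.
\end{proof}

When $P$ has no rows, $\Pi=S$ and $V=1$. The proof then shows that $S$ preserves all squared distances in $T$ within a factor $1\pm\eps$, which is the JL lemma for sign matrices.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

Any proof of the JL lemma for a random linear map can be combined with the reduction of \cite{BT} to give the theorem, possibly for a different matrix $S$. The resulting proofs share the reduction and the union bound, so we compare their concentration arguments. Table~\ref{tab} gives a synopsis.

\begin{table}[ht]
\centering\small
\begin{tabular}{r|cccc|}
\cline{2-5}
 & Covers sign & No Gaussian & One argument & No stopping\\
 & matrices & calculation & for both tails & time\\
\cline{2-5}
Gaussian matrix \cite{Wai} & \xmark & \xmark & \cmark & \cmark\\
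Moment comparison \cite{Ach} & \cmark & \xmark & \xmark & \cmark\\
Auxiliary Gaussian \cite{GP} & \cmark & \xmark & \xmark & \cmark\\
Stopped martingale \cite{Li} & \cmark & \cmark\rlap{$^*$} & \cmark & \xmark\\
This paper & \cmark & \cmark & \cmark & \cmark\\
\cline{2-5}
\end{tabular}
\caption{\label{tab}Ingredients of the concentration argument. $^*$We do not count the Gaussian mixture in \cite{Li}, since it serves the stronger sequential statement proved there.}
\end{table}

\spara{Sign matrices.} Take $V=1$ and let $g$ be a standard Gaussian. The proof in \cite{GP} has five steps.
\begin{enumerate}
\item Use the bound on $\cosh$ to get $\E e^{tX}\le e^{t^2/2}$.
\item For $\lambda>0$, write $e^{\lambda X^2}=\E_g\,e^{\sqrt{2\lambda}\,gX}$ and exchange the expectations.
\item Compute $\E e^{\lambda g^2}=(1-2\lambda)^{-1/2}$.
\item For the lower tail, where step 2 is unavailable, prove $\E X^4\le3$ and use a Taylor bound for $e^{-t}$.
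\item Estimate the logarithms that appear in the two Chernoff exponents.
\end{enumerate}
Our proof uses only the inequality behind step 1. Applying it to $X^2$ directly, as in \eqref{eq:step}, removes steps 2--5 at the cost of expanding one square. The exponent comes out as a quadratic in $\lambda$, ready for use in \eqref{eq:tail}.

\spara{Gaussian matrices.} One can shorten the classical route by changing the algorithm so that $S$ has Gaussian entries. That proof still needs steps 3 and 5, together with the rotation invariance of the Gaussian law. It also assumes access to exact Gaussian samples, and it does not cover the matrix used in \cite{BT}. Lemma~\ref{lem:sign} needs none of these facts about Gaussians.

\spara{Constants.} We chose the threshold $1/4$ for readability. The same induction also recovers the leading constant of \cite{Ach,GP}. For $0<\theta<1/2$, use the hypothesis
\[
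\E\,e^{\lambda(X^2-V)}\le\exp\Big(\frac{\lambda^2V^2}{1-2\theta}\Big)
\qquad\text{whenever }|\lambda|V\le\theta .
\]
After \eqref{eq:step} we now have $|\mu|W\le|\lambda|(W+2\theta a^2)\le\theta$, and the induction closes because
\[
2(1-2\theta)a^2W+(W+2\theta a^2)^2=W^2+2a^2W+4\theta^2a^4\le V^2 .
\]
With $\lambda V=\theta=\eps/(2+2\eps)$, the tail bound in \eqref{eq:tail} becomes $e^{-k\eps^2/(4+4\eps)}$. Thus Theorem~\ref{thm:main} holds already with $k=\lceil4(1+\eps)\eps^{-2}\ln(n^2/\gamma)\rceil$.

\section{Conclusion}
\label{sec:concl}

\spara{Summary.} The guarantee of B{\l}asiok and Tsourakakis, including the concentration estimate on which it rests, follows from Pythagoras' theorem, a Chernoff argument and one short induction. The induction works because averaging out a sign leaves an expression of the same form with a slightly larger parameter.

\spara{Open Problems.} We used the independence of the rows of $S$. In the sparse embeddings of Kane and Nelson \cite{KN} each column has a fixed number of nonzero entries, so the rows are dependent. Can an equally short induction recover their sparsity bound?

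\end{document}
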